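# Every Balancing Design Is a Covariate Adjustment: A Sharp Exchange Rate between Ex-Ante and Ex-Post Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a researcher lose by correcting covariate imbalance after randomization instead of preventing it by design? Existing answers concern particular designs, or limits in which the population is fixed. This paper gives a finite-sample answer for all covariate-based designs with a common treatment probability. Any such design for $n$ units, with any unbiased estimator, can be converted into a leave-one-out predictor of the ATE-relevant score of Fu and Green (2026) on $N\ge n$ units. For every schedule of potential outcomes, its prediction error is at most $N/(N-n+1)$ times the design's normalized variance. When the design is analyzed without adjustment, the predictor is a linear smoother that solves a semidefinite program. Adjusting for it under complete randomization attains the same exchange rate, up to an explicit remainder, and no estimator attains an asymptotically better rate. For arbitrary nonlinear estimators and arbitrary treatment effects, we construct outcome-blind weights that preserve the expectation and, as $n/N\to0$, lose no precision per unit. These results place no restriction on the number of covariates, their leverage, or the outcome model.

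## 1 Introduction

Consider two researchers who recruit from the same population. The first uses every baseline covariate to assign treatment, perhaps by matching, rerandomizing, or solving a large optimization problem. The second ignores the covariates until the outcomes have arrived. Can the second researcher recover the precision of the first? How many units does she need?

Fu and Green (2026) study the second researcher's problem. With treatment probability $p$ and $q=1-p$, the error of the difference in means equals the treatment–control imbalance in the score
$$M_i=qY_i(1)+pY_i(0).$$
They conclude that adjustment should be judged by how well it predicts $M$. Their analysis assumes complete randomization, and they leave other designs open.

The first researcher appears to escape their conclusion. She fits no outcome model, and she may search exponentially many assignments for one in which the imbalance cancels. With many covariates, such a search might balance a score that no learner could predict.

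We show that it cannot. There are three main results.

First, **balance implies prognosticity**. Every design and unbiased estimator for $n$ units yields a leave-one-out predictor of $M$ on any $N\ge n$ units. The normalized error increases by at most the factor $\rho=N/(N-n+1)$ (Theorem 1). It follows that the learning curve of $M$ bounds the precision of every design.

Second, **$\rho$ is the exchange rate between design and adjustment**. For a design analyzed without adjustment, the predictor is a feasible single score built from Fu and Green's complementary weights. The resulting estimator attains the factor $\rho$ up to a remainder, which under equal allocation involves only the treatment effects (Theorem 2). The factor is asymptotically best possible at every ratio $n/N$ (Proposition 1).

Third, **the loss disappears for every estimator as $n/N\to0$**. The first researcher may follow her design with any analysis, including machine learning. The second researcher can still match its variance per unit, uniformly over designs, estimators, and populations (Theorem 3 and Corollary 2).

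We begin by reviewing earlier comparisons of design and adjustment. We then set out the framework, connect balance with prognosticity, and turn to feasible estimation. Proofs are in the Supplementary Information.

## 2 Debates over Balancing and Adjustment

**Equivalence in Large Samples.** One view treats design and adjustment as substitutes. Post-stratification is nearly as precise as blocking (Miratrix et al., 2013). Stringent rerandomization and interacted regression remove the same linear component of the error (Lin, 2013; Li and Ding, 2020). Armstrong (2022) shows that even outcome-adaptive designs cannot improve on the optimized semiparametric efficiency bound. These results either pair a particular design with a particular adjustment, or use limits in which the relevant regression can be learned.

**Finite-Sample Advantages of Design.** A second view stresses what design can do when covariates are numerous. Kallus (2018) optimizes balance over function classes, and Harshaw et al. (2024) bound the variance under the Gram–Schmidt walk by a ridge-regression loss. Abadie et al. (2025) obtain a comparable guarantee by leave-one-out ridge adjustment. Cytrynbaum (2026) derives minimax rates over all designs for smooth outcome models and the unadjusted estimator. These comparisons depend on a chosen function class.

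**Unbiased Adjustment as Prediction.** Under independent assignment, leave-one-out adjustment is exactly unbiased (Wu and Gagnon-Bartsch, 2018). Spiess (2025) shows that unbiased estimators under independent or complete randomization have a sample-splitting form. The proof of Theorem 1 uses the same elementary fact as such representations: one assignment never reveals both potential outcomes of a unit. The additional difficulty here is that a design may make the assignments arbitrarily dependent.

**Related Techniques.** Lemma 1 below is related to the sign-extension arguments of Szarek and Talagrand (1989) and Giannopoulos (1995); see also Naor and Youssef (2017). Those arguments find one good coordinate subset and lose an absolute constant. We need a uniformly random subset and a sharp constant.

Lemma 2 is an auxiliary coupling for which we claim no novelty. It combines the rejection step of the replay method (Li et al., 2011) with the coordinate splitting behind the Sauer–Shelah lemma and the inequality of van den Berg and Kesten (1985). Rejection alone wastes a fixed fraction of the units, however large the experiment. Theorem 3 removes that waste.

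**Summary.** To our knowledge, earlier work does not provide an adjustment that matches the efficiency of an arbitrary design at every outcome schedule. The framework below makes this comparison precise.

## 3 A Framework for Comparing Design and Adjustment

There are $N$ units with fixed covariates $X_i$ and fixed potential outcomes $Y_i(0),Y_i(1)$ in a set $\mathcal Y\subseteq\mathbb R$. Write $\tau_i=Y_i(1)-Y_i(0)$. Let $\tau$ be the average effect over all units and $\tau_S$ the average over a subset $S$. Every procedure may depend on the covariates, so we omit them from the notation.

The first researcher receives a random subset $S$. Until Section 5.2, it is a simple random sample of size $n$, where $1\le n\le N$.

**Definition 1 (Fair design).** A design specifies, for each possible $S$, a distribution of assignments $W=(W_i)_{i\in S}$ that does not depend on the potential outcomes. It is *fair* if $\Pr(W_i=1\mid S)=p\in(0,1)$ for every $i\in S$.

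Blocking with a common treated fraction is fair, as is cluster randomization. At $p=1/2$, so are matched pairs, symmetric rerandomization, the Gram–Schmidt walk, and any optimized partition whose labels are chosen by a coin toss.

**Definition 2 (Design variance).** An estimator is a real function $T$ of $S$, $W$, and $(Y_i(W_i))_{i\in S}$. Its design variance is
$$V=\mathbb E\operatorname{Var}(T\mid S).$$
It is *unbiased* if $\mathbb E(T\mid S)=\tau_S$ for every $S$ and every schedule in $\mathcal Y^{2N}$.

Thus the first researcher is not charged for the variability of $\tau_S$. We call $nV$ her variance per unit. The leading example is the unadjusted estimator
$$T_{\rm HT}=\frac1{npq}\sum_{i\in S}(W_i-p)Y_i(W_i),$$
which is the difference in means when exactly $pn$ units are treated. Put $\eta_i=(W_i-p)/\sqrt{pq}$ for $i\in S$ and $\eta_i=0$ otherwise. The randomization-error identity becomes
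$$T_{\rm HT}-\tau_S=\frac1{n\sqrt{pq}}\sum_i\eta_iM_i. \tag{1}$$

The second researcher assigns all $N$ units and observes $Y_i=Y_i(Z_i)$. Under *simple randomization*, the $Z_i$ are independent Bernoulli$(p)$ variables. Under *complete randomization*, a uniformly chosen set of $pN$ units is treated. Throughout,
$$\rho=\frac N{N-n+1}.$$

## 4 Balance and Prognosticity

### 4.1 From a Design to a Score

**Theorem 1 (Balance implies prognosticity).** *For every fair design and every unbiased estimator, there are functions $h_1,\dots,h_N$ of the outcome schedule such that $h_i$ does not depend on $(Y_i(0),Y_i(1))$ and, for every schedule,*
$$\frac1N\sum_{i=1}^N(M_i-h_i)^2\le\rho\,pq\,nV. \tag{2}$$
*For $T_{\rm HT}$, one can take $h=HM$, where the matrix $H$ has zero diagonal, depends only on the design, and satisfies*
$$(I-H)^{\mathsf T}(I-H)\preceq\rho\,\Sigma,\qquad \Sigma=\frac Nn\,\mathbb E(\eta\eta^{\mathsf T}). \tag{3}$$

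A single predictor serves all schedules. Whatever structure the design exploits, the predictor exploits as well, even if the researcher cannot describe that structure.

By a Schur complement, (3) is a linear matrix inequality of size $2N$ in $H$. A suitable $H$ can therefore be found by semidefinite programming from the second moments of the design. Theorem 1 guarantees that this program is feasible.

**Example 1 (One treated and one control unit).** Take $n=2$ and treat one of the two units at random. Then $pq\,nV=s_M^2$, the population variance of $M$ with divisor $N-1$. Let $h_i$ be the mean of $M$ over the other units. The left side of (2) is $Ns_M^2/(N-1)$, so equality holds.

### 4.2 Limits on All Designs

Suppose that a distribution $P$ is drawn from a prior and units are then sampled independently from $P$, with $\mathbb EM^2<\infty$. Let $R(\ell)$ be the Bayes squared-error risk for predicting a new unit's $M$ from its covariates, given the covariates and both potential outcomes of $\ell$ other units. Let $V^*(n)$ be the infimum of $pq\,n\,\mathbb E(T-\tau_S)^2$ over fair designs and unbiased estimators for $n$ units.

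**Corollary 1 (Learning-curve bound).** *For every prior,*
$$V^*(n)\ge\sup_{N\ge n}\Big(1-\frac{n-1}N\Big)R(N-1).$$
*If the prior satisfies the sharp null $Y(1)=Y(0)$, then also $V^*(n)\le R(n-1)$.*

**Example 2 (More covariates than units).** Let $Y(1)=Y(0)=X^{\mathsf T}b$, where $b\sim\mathcal N(0,I_K)$ and $X$ has a fixed distribution. Let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $\mathbb E(XX^{\mathsf T})$. Observing $\ell$ units reveals $b$ only on a subspace of dimension at most $\ell$, so $R(\ell)\ge\sum_{j>\ell}\mu_j$. Taking $N=2n$ gives
$$V^*(n)\ge\tfrac12\sum_{j\ge2n}\mu_j.$$
If every $\mu_j=1/K$ and $K\ge n$, taking $N=\lceil\sqrt{nK}\rceil$ gives
$$V^*(n)\ge\big(1-\sqrt{n/K}\big)^2.$$
Simple randomization without adjustment has value $1$ in this case. Hence no combination of a fair design and an unbiased adjustment gains appreciably when $K\gg n$.

## 5 Feasible Estimation

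The predictor in Theorem 1 uses both potential outcomes of the other units. We give two ways to obtain an observable estimator. The first is explicit and sharp for the unadjusted estimator. The second applies to every estimator.

### 5.1 Joint Learning of the Design's Score

Let $H$ be any zero-diagonal solution of (3). Following Fu and Green, weight an outcome by $\omega_j=q/p$ if $Z_j=1$ and by $\omega_j=p/q$ if $Z_j=0$. Define
$$\widehat g_i=\sum_{j\ne i}H_{ij}\,\omega_jY_j,\qquad \widehat\tau_H=\frac1{Npq}\sum_{i=1}^N(Z_i-p)(Y_i-\widehat g_i).$$
Under complete randomization, $\widehat\tau_H$ is the difference in means minus the treatment–control difference in $\widehat g$. This is the form of their joint estimator. Put
$$d_j=\frac qpY_j(1)-\frac pqY_j(0),\qquad D=\frac1N\sum_jd_j^2.$$

**Theorem 2 (Exchange rate).** *Let $V$ be the design variance of $T_{\rm HT}$ under any fair design. The following hold for every schedule.*

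*(a) Under simple randomization, $\widehat\tau_H$ is unbiased for $\tau$ and*
$$N\operatorname{Var}(\widehat\tau_H)\le\rho\,nV+2(\rho-1)D.$$

*(b) Under complete randomization with $N\ge4$,*
$$\sqrt{N\,\mathbb E(\widehat\tau_H-\tau)^2}\le\sqrt{\tfrac N{N-1}\,\rho\,nV}+3\sqrt{(\rho-1)D}.$$

Under equal allocation $d_j=\tau_j$, so the remainder is small when effects are small. Under any allocation, its coefficient vanishes as $n/N\to0$.

Apart from the remainder, part (a) bounds the variance by $4V$ when $N=1.25n$, by $V$ when $N=2n$, and by $V/9$ when $N=10n$. For comparison, ten independent replications of the design would have design variance $V/10$.

**Remark 1 (Nonlinear estimators under the sharp null).** For any unbiased $T$, let $\widehat g_i$ be $h_i$ evaluated with both potential outcomes of each other unit set to its observed outcome. Under simple randomization $\widehat g_i$ is independent of $Z_i$, so the adjusted estimator is unbiased for every schedule. Under the sharp null $\widehat g_i=h_i$, and (2) gives $N\operatorname{Var}\le\rho\,nV$ with no remainder.

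The next result shows that the factor $\rho$ cannot be improved, even by biased or nonlinear adjustment.

**Proposition 1 (Sharpness).** *Let $p=1/2$, $N\to\infty$, and $n/N\to\lambda\in(0,1)$. There is a sequence of fair designs, with design variances $V$ for $T_{\rm HT}$, that has the following property. Suppose that estimators $\widehat\tau$ under simple or complete randomization satisfy*
$$N\,\mathbb E(\widehat\tau-\tau)^2\le c\,nV+C\tau^2$$
*for every real constant-effect schedule, with $c$ and $C$ fixed. Then $c\ge1/(1-\lambda)=\lim\rho$. Likewise, $\rho$ in (2) cannot be replaced by a constant below $1/(1-\lambda)$.*

### 5.2 Arbitrary Estimators

We now allow any estimator and any finite number of arms, at least two. Arm $a$ has probability $p_a\ge m>0$. A design is fair if each $W_i$ has these probabilities given $S$. In this subsection, $S$ includes each unit independently with probability $\lambda$, so the first researcher has $\lambda N$ units on average.

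**Theorem 3 (Ex-post reweighting).** *Let $k\ge1$ be an integer, let $0<\lambda\le m^{4k}/50$, and put*
$$\gamma=\lambda\big(1+17m^{-2k}\sqrt\lambda\big).$$
*For every fair design there are real weights $a_S(z)$, with $\sum_Sa_S(z)=1$ for every $z$, that have the following property. For every estimator $T$ and every schedule, the statistic*
$$\overline T=\sum_Sa_S(Z)\,T(S,Z_S,Y_S)$$
*satisfies, under simple randomization,*
$$\mathbb E\overline T=\mathbb ET,\qquad \operatorname{Var}(\overline T)\le\gamma\min\Big\{\operatorname{Var}(T),\ V+\frac2{\sqrt k}\operatorname{Var}(T)\Big\}. \tag{4}$$
*The weight $a_S(z)$ is zero unless the design can assign $z_S$ to $S$.*

The weights use only the covariates and the realized assignment, and some may be negative. They average the first researcher's analysis over subsets whose assignments her design could have produced.

The first bound in (4) extends Hoeffding's (1948) inequality for U-statistics, which states that averaging over subsamples multiplies variance by at most the sampling fraction. Here the subsamples must follow a different assignment law from the data, with arbitrary dependence, yet the multiplier is still $\lambda\{1+o(1)\}$. The second bound also removes the variability caused by the choice of $S$. This gives an equivalence for population estimands.

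**Corollary 2 (Uniform equivalence).** *Fix $p$, and let $n\to\infty$ with $n/N\to0$. There is a sequence $\epsilon_n\to0$, depending only on $n$, $N$, and $p$, with the following property. Take any covariate space, any fair two-arm design for $n$ independently sampled units, and any estimator $T$. Some estimator $\overline T$ from a completely randomized experiment on $N$ independently sampled units satisfies*
$$N\,\mathbb E_P(\overline T-\theta_P)^2\le(1+\epsilon_n)\,n\operatorname{Var}_P(T)+\epsilon_n\theta_P^2,\qquad\theta_P=\mathbb E_PT,$$
*simultaneously for all populations $P$ with $\mathbb E_PT^2<\infty$.*

If $T$ is unbiased, $\theta_P$ is the population ATE. The dimension and the population may change arbitrarily with $n$, and $N/n$ may diverge arbitrarily slowly. No regression function needs to be consistently estimable.

## 6 Discussion

### 6.1 Practical Guidance

A variance guarantee for a design now supplies one for an adjustment. Researchers who could not implement a preferred design can simulate it on random subsets of their covariates, approximate $\Sigma$, and solve (3) before seeing any outcomes. The subset size acts as a tuning parameter: a larger $n$ can let the design balance richer structure, but it raises $\rho$.

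The results do not make design unnecessary. Proposition 1 shows that its advantage can be large when the two sample sizes are close. They identify what that advantage is: design can exploit prognostic information at a smaller sample size than prediction requires.

### 6.2 Scope

Theorem 3 is an existence result. Its construction has exponential size, its rate is slow, and it preserves any bias in $T$. We have not determined the exact exchange rate at a fixed ratio $n/N$ for nonlinear estimators with heterogeneous effects. We also do not treat variance estimation, outcome-adaptive designs, or treatment probabilities that vary across units.

## 7 Conclusion

Fu and Green argue that covariates help under complete randomization to the extent that they predict $M$. This paper extends that principle to every fair design. Any precision that an unbiased estimator gains through balance can be converted into out-of-sample prediction of $M$, at the exchange rate $N/(N-n+1)$. In a much larger experiment, ex-post correction matches the variance per unit of any combination of design and analysis.

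## References

Abadie, A., Ghadiri, M., Jadbabaie, A., and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Fu, J. and Green, D. P. (2026). Covariate adjustment for randomized experiments: A unified framework for decision and practice. arXiv:2609.09039.

Giannopoulos, A. A. (1995). A note on the Banach–Mazur distance to the cube. In *Geometric Aspects of Functional Analysis*.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

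Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B*, 80.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *Proceedings of WSDM*.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *Journal of the Royal Statistical Society B*, 82.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics*, 7.

Miratrix, L. W., Sekhon, J. S., and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society B*, 75.

Naor, A. and Youssef, P. (2017). Restricted invertibility revisited. In *A Journey Through Discrete Mathematics*.

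Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. *Econometrica*, 93.

Szarek, S. J. and Talagrand, M. (1989). An "isomorphic" version of the Sauer–Shelah lemma and the Banach–Mazur distance to the cube. In *Geometric Aspects of Functional Analysis*.

van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*, 42.

# Supplementary Information

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable.

## A Proofs for the Exchange Rate

### A.1 An extension lemma

The standardized assignments $\eta_i$ may be strongly correlated. The lemma controls this correlation by changing $\eta_i$ only when unit $i$ is outside the sample.

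**Lemma 1.** *Let $0\le n\le N$, and let $S$ be a uniform $n$-subset of $\{1,\dots,N\}$. Suppose that $\mathbb E(\eta_i^2\mid S)=1$ on $\{i\in S\}$. On the same probability space there are variables $\zeta_i$, with $\zeta_i=\eta_i$ on $\{i\in S\}$, such that*
$$\mathbb E(a^{\mathsf T}\zeta)^2\le\beta|a|^2\quad\text{for all }a\in\mathbb R^N,\qquad\beta=\frac n{N-n+1}. \tag{5}$$
*Consequently, for every square-integrable $G$,*
$$\sum_i\{\mathbb E(\zeta_iG)\}^2\le\beta\,\mathbb EG^2. \tag{6}$$

*Proof.* To deduce (6) from (5), take $a_i=\mathbb E(\zeta_iG)$ and note that $|a|^2=\mathbb E(G\,a^{\mathsf T}\zeta)\le\|G\|\sqrt\beta\,|a|$.

We prove (5) by induction on $N$. If $n=0$, take $\zeta=0$. If $n=N$, take $\zeta=\eta$ and use Cauchy–Schwarz.

Otherwise, put $\lambda=n/N$. Let $\mathbb E_1$ and $\mathbb E_0$ denote expectation given $N\in S$ and $N\notin S$. Under these two laws, $S\setminus\{N\}$ is uniform of size $n-1$ and $n$, respectively. Induction gives vectors $\zeta^1$ and $\zeta^0$ of length $N-1$ satisfying (5) with constants
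$$\beta_1=\frac{n-1}{N-n+1},\qquad\beta_0=\frac n{N-n}.$$
These constants obey $(1-\lambda)\beta_0=\lambda$ and $\lambda(1+\beta_1)=\beta$.

Let $c=\mathbb E_1(\eta_N\zeta^1)$. By (6), $|c|^2\le\beta_1$. Define
$$\zeta=\begin{cases}(\zeta^1,\ \eta_N),&N\in S,\\(\zeta^0,\ -c^{\mathsf T}\zeta^0),&N\notin S.\end{cases}$$
For $a\in\mathbb R^{N-1}$ and $t\in\mathbb R$,
$$\begin{aligned}
\mathbb E\{(a,t)^{\mathsf T}\zeta\}^2
&=\lambda\,\mathbb E_1(a^{\mathsf T}\zeta^1+t\eta_N)^2+(1-\lambda)\,\mathbb E_0\{(a-tc)^{\mathsf T}\zeta^0\}^2\\
&\le\lambda\big(\beta_1|a|^2+2t\,a^{\mathsf T}c+t^2\big)+\lambda|a-tc|^2\\
&=\lambda(1+\beta_1)|a|^2+\lambda(1+|c|^2)t^2\\
&\le\beta(|a|^2+t^2).\qquad\square
\end{aligned}$$

### A.2 Proof of Theorem 1

Fairness gives $\mathbb E(\eta_i\mid S)=0$ and $\mathbb E(\eta_i^2\mid S)=1$ on $\{i\in S\}$. Apply Lemma 1 on the probability space of $(S,W)$. The resulting $\zeta_i$ do not depend on outcomes. Define
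$$e_i=N\sqrt{pq}\;\mathbb E\{\zeta_i(T-\tau_S)\},\qquad h_i=M_i-e_i.$$
By (6), $N^{-1}\sum_ie_i^2\le Npq\,\beta V=\rho\,pq\,nV$. This is (2).

It remains to show that $h_i$ is *free of $i$*, meaning that it does not depend on $(Y_i(0),Y_i(1))$. If $i\notin S$, then $\mathbb E\{\zeta_i(T-\tau_S)\mid S\}$ is free of $i$. Now fix $S\ni i$ and put
$$u=\mathbb E(W_iT\mid S)-\frac{Y_i(1)}n,\qquad v=\mathbb E\{(1-W_i)T\mid S\}+\frac{Y_i(0)}n.$$
The quantity $u$ does not depend on $Y_i(0)$, and $v$ does not depend on $Y_i(1)$. Unbiasedness gives $u+v=\tau_S-\tau_i/n$, which is free of $i$. Hence both $u$ and $v$ are free of $i$.

Since $\zeta_i=\eta_i$ on this event and $\mathbb E(\eta_i\mid S)=0$,
$$\sqrt{pq}\;\mathbb E\{\zeta_i(T-\tau_S)\mid S\}=\mathbb E\{(W_i-p)T\mid S\}=\frac{M_i}n+qu-pv.$$
Because $\Pr(i\in S)=n/N$, the quantity $e_i$ equals $M_i$ plus a term free of $i$, as required.

For $T_{\rm HT}$, identity (1) gives $e=(N/n)\,\mathbb E(\zeta\eta^{\mathsf T})M$. The matrix multiplying $M$ has unit diagonal, so we write it as $I-H$. Also $pq\,nV=M^{\mathsf T}\Sigma M/N$. The estimator $T_{\rm HT}$ is unbiased for all real schedules, so (2) holds for every $M\in\mathbb R^N$. This is (3). $\square$

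### A.3 Proof of Corollary 1

Draw $N$ units, and apply the given design and estimator to a uniform $n$-subset. This has the same law as applying them to $n$ newly sampled units. Conditional on all covariates, $h_i$ predicts $M_i$ from the other $N-1$ units, so its risk is at least the conditional Bayes risk. Taking expectations in (2) gives
$$R(N-1)\le\rho\,pq\,n\,\mathbb E(T-\tau_S)^2.$$

For the upper bound, use simple randomization on $n$ units. In $T_{\rm HT}$, subtract from each outcome its Bayes prediction from the other $n-1$ observed outcomes, computed as if the sharp null held. This prediction is independent of $W_i$, so the estimator is unbiased for every schedule. Under the sharp null the predictions do not depend on $W$, and $pq\,nV$ equals their average squared error. Its expectation is $R(n-1)$. $\square$

### A.4 Proof of Theorem 2

Put $\chi_i=(Z_i-p)/\sqrt{pq}$ and $e=(I-H)M$. Checking the two values of $Z_j$ gives $\omega_jY_j=M_j+(Z_j-p)d_j$. Therefore
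$$\widehat\tau_H-\tau=\frac1{N\sqrt{pq}}\sum_i\chi_ie_i-\frac1N\sum_{i<j}r_{ij}\chi_i\chi_j,\qquad r_{ij}=H_{ij}d_j+H_{ji}d_i. \tag{7}$$
Since $\Sigma_{jj}=1$, the diagonal of (3) gives $\sum_iH_{ij}^2\le\rho-1$. Thus
$$\frac{|e|^2}{Npq}\le\rho\,nV,\qquad\frac1N\sum_{i<j}r_{ij}^2\le2(\rho-1)D. \tag{8}$$

*Part (a).* Under simple randomization, the variables $\chi_i$ and $\chi_i\chi_j$ for $i<j$ have mean zero and are orthonormal. Combine (7) and (8).

*Part (b).* Under complete randomization, $\sum_i\chi_i=0$. Also $\chi_i^2=1+c\chi_i$, where $c=(q-p)/\sqrt{pq}$. Let $\nu_\ell=\mathbb E(\chi_1\cdots\chi_\ell)$, with $\nu_0=1$ and $\nu_1=0$. Multiplying $\sum_i\chi_i=0$ by $\chi_1\cdots\chi_\ell$ gives
$$\ell(\nu_{\ell-1}+c\nu_\ell)+(N-\ell)\nu_{\ell+1}=0.$$
Hence $\nu_2=-1/(N-1)$, and so
$$\mathbb E\Big(\sum_i\chi_ie_i\Big)^2\le\frac N{N-1}|e|^2. \tag{9}$$
The same recursion gives
$$\mu:=\mathbb E(\chi_1^2\chi_2\chi_3)=\nu_2+c\nu_3=-\frac1{N-1}\Big(1-\frac{2c^2}{N-2}\Big),\qquad\nu_4=-\frac{3\mu}{N-3}.$$
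Since $pq\ge(N-1)/N^2$, we have $c^2=1/(pq)-4\le N-2$. Thus $|\mu|\le1/(N-1)$. Moreover, $\mathbb E(\chi_1^2\chi_2^2)=1+c^2\nu_2\le1$.

Each absolute row sum of the second-moment matrix of $(\chi_i\chi_j)_{i<j}$ is therefore at most
$$1+2(N-2)|\mu|+\binom{N-2}2|\nu_4|\le\frac92.$$
It follows that $\mathbb E(\sum_{i<j}r_{ij}\chi_i\chi_j)^2\le\frac92\sum_{i<j}r_{ij}^2$. Apply the triangle inequality to (7), and use (8) and (9). $\square$

### A.5 Proof of Proposition 1

Let $v\in\{-1,1\}^N$ be a covariate. The design draws one fair sign $\sigma$ and sets $2W_i-1=\sigma v_i$ on $S$. By (1),
$$nV=\frac4n\,\mathbb E_S\Big(\sum_{i\in S}v_iM_i\Big)^2.$$
Consider the schedules $Y_i(z)=M_i+(z-\tfrac12)\tau$. With $s=N^{-1/2}$, take independent priors
$$\tau\sim\mathcal N(0,s),\qquad M\sim\mathcal N(0,\Omega),\qquad\Omega=I-(1-s)vv^{\mathsf T}/N.$$
The prior mean of $nV$ is $4\{1-(1-s)n/N\}$, which tends to $4(1-\lambda)$. The prior mean of $\tau^2$ tends to zero.

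Write $\chi_i=2Z_i-1$. The observed outcomes are $Y=M+\tau\chi/2$, so the posterior variance of $\tau$ is $(1/s+\chi^{\mathsf T}\Omega^{-1}\chi/4)^{-1}$. Here
$$\Omega^{-1}=I+(1/s-1)vv^{\mathsf T}/N.$$
Under either randomization scheme, $\mathbb E(v^{\mathsf T}\chi)^2\le2N$. Hence $\mathbb E(\chi^{\mathsf T}\Omega^{-1}\chi)\le N+2\sqrt N$. By Jensen's inequality, every estimator has Bayes risk at least $4/(N+6\sqrt N)$. Averaging the assumed bound over the prior and taking limits gives $4\le4c(1-\lambda)$.

For the last assertion, $\operatorname{Var}(M_i\mid M_{-i},\tau)=1/(\Omega^{-1})_{ii}\to1$. The prior mean of the left side of (2) is thus at least $1-o(1)$, while that of $pq\,nV$ tends to $1-\lambda$. $\square$

## B Proofs for Arbitrary Estimators

We use the Hoeffding decomposition. A square-integrable function $F$ of independent variables $Z_1,\dots,Z_N$ is an orthogonal sum $\sum_JF_J$, where $F_J$ depends only on $Z_J$. For each fixed set $A$,
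$$F^A:=\mathbb E(F\mid Z_A)=\sum_{J\subseteq A}F_J.$$

### B.1 Two lemmas

**Lemma 2 (Auxiliary coupling).** *Let $\lambda\le m$. Let $Z$ be simply randomized, and let $B$ be an independent set that includes each unit independently with probability $\lambda/m$. There is a set $S\subseteq B$, determined by $Z$, $B$, and independent randomness $U$, such that $(S,Z_S)$ has the law of $(S,W)$ under the design.*

*Proof.* Call $i$ eligible if $i\in B$ and an additional coin with success probability $m/p_{Z_i}$ succeeds. Then $\Pr(i\text{ eligible},Z_i=a)=\lambda$ for every arm $a$.

For $R\subseteq\{j+1,\dots,N\}$, define a procedure $\mathcal K_j(R)$ that returns a set and an assignment. The procedure $\mathcal K_0(R)$ returns $R$ and a draw from the design on $R$. For $j\ge1$, run both $\mathcal K_{j-1}(R\cup\{j\})$ and $\mathcal K_{j-1}(R)$. Return the first output if $j$ is eligible and that output assigns $Z_j$ to $j$. Otherwise return the second.

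Neither run uses the assignment or eligibility of $j$. Given both outputs, the first is therefore selected with probability exactly $\lambda$. By induction, $\mathcal K_j(R)$ adds each of $1,\dots,j$ to $R$ independently with probability $\lambda$, and its assignment follows the design on the resulting set. Each added unit is eligible and receives its actual assignment. Take $\mathcal K_N(\varnothing)$. $\square$

The next lemma is a counterpart of Lemma 1 that remains usable after conditioning on the entire assignment.

**Lemma 3 (Orthogonal extension).** *Let $b_1,\dots,b_r$ be independent Bernoulli$(\alpha)$ variables with $0<\alpha\le1/100$. Let $\sigma_i(b)\in[-1,1]$ be arbitrary functions, and put $\varepsilon=10\alpha^{3/2}$. There are functions $\psi_i$ of $b$ and independent fair signs $u_1,\dots,u_r$ such that:*

1. *$\psi_i=\sigma_i$ when $b_i=1$;*
2. *$\mathbb E\psi_i=0$, and $\mathbb E(\psi_i\psi_j)=\mathbb E(\psi_ib_j)=0$ for $i\ne j$;*
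3. *$\mathbb E\{(1-b_i)\psi_i^2\}\le\varepsilon$;*
4. *$\mathbb E\operatorname{Var}(\psi_i\mid b)\ge\varepsilon/2$.*

*Proof.* We use induction on $r$, the case $r=0$ being empty. For $t\in\{0,1\}$, fix $b_r=t$ and obtain variables $\psi_j^t$ for $j<r$. Set $\psi_j=\psi_j^{b_r}$. All requirements not involving $\psi_r$ then hold, including $\mathbb E(\psi_jb_r)=\alpha\,\mathbb E\psi_j^1=0$.

For real coefficients, write
$$L^t=c_0+\sum_{j<r}L_j^t,\qquad L_j^t=c_j(b_j-\alpha)+c_j'\psi_j^t.$$
For each $t$, the summands are orthogonal by property 2. Since $\varepsilon\le\alpha$, properties 1 and 3 give $\|\psi_j^t\|^2\le2\alpha$. Property 4 gives $\|L_j^0\|\ge|c_j'|\sqrt{\varepsilon/2}$. Hence
$$\|L_j^1\|\le\|L_j^0\|+2|c_j'|\sqrt{2\alpha}\le5\sqrt{\alpha/\varepsilon}\,\|L_j^0\|,$$
and therefore $\|L^1\|\le5\sqrt{\alpha/\varepsilon}\,\|L^0\|$.

The linear functional $L^0\mapsto\mathbb E\{\sigma_r(b_1,\dots,b_{r-1},1)L^1\}$ is thus well defined and has norm at most $5\sqrt{\alpha/\varepsilon}$. Represent it as $L^0\mapsto\mathbb E(fL^0)$, where $f$ lies in the span of the $L^0$ and $\mathbb Ef^2\le25\alpha/\varepsilon$. Define
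$$\psi_r=b_r\sigma_r+(1-b_r)\Big\{-\frac\alpha{1-\alpha}f+\sqrt{\frac\varepsilon{2(1-\alpha)}}\,u_r\Big\}.$$
Then $\mathbb E(\psi_rL^{b_r})=0$ for all coefficients, which gives property 2. Property 1 is immediate, and the term in $u_r$ gives property 4. Finally,
$$\mathbb E\{(1-b_r)\psi_r^2\}\le\frac{25\alpha^3}{(1-\alpha)\varepsilon}+\frac\varepsilon2=\frac\varepsilon{4(1-\alpha)}+\frac\varepsilon2\le\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 3

We construct a linear map $\Gamma$ from functions of $Z$ to functions of $(S,W)$. It will depend only on the design and the parameters of the theorem, and will satisfy:

- **(i)** $\Gamma1=1$ and $\mathbb E\,\Gamma F=\mathbb EF$.
- **(ii)** $\Gamma F(S,w)=0$ whenever $F$ vanishes on $\{z:z_S=w\}$.
- **(iii)** $\operatorname{Var}(\Gamma F)\le\gamma\operatorname{Var}(F)$.
- **(iv)** $\operatorname{Var}\{\mathbb E(\Gamma F\mid S)\}\le\gamma\operatorname{Var}(F)/k$.

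The weights will come from its adjoint.

*Step 1: Construction for $k=1$.* Put $\kappa=m/2$ and $\alpha=2\lambda/m^2$. Since $m\le1/2$, we have $\alpha\le1/100$. Let $A$ include each unit independently with probability $\kappa$, and let $B$ retain each member of $A$ independently with probability $\alpha$. Take $(A,B)$, $Z$, and $U$ independent. Since $\kappa\alpha=\lambda/m$, Lemma 2 supplies $S\subseteq B$.

Given $(A,Z,U)$, the indicators $b_i=\mathbf 1\{i\in B\}$ for $i\in A$ are independent Bernoulli$(\alpha)$, and $S$ is a function of them. Apply Lemma 3 conditionally, with $\sigma_i=\mathbf 1\{i\notin S\}$. Set $\psi_i=0$ outside $A$. Thus $\psi_i=0$ on $S$ and $\psi_i=1$ on $B\setminus S$. Define
$$G_i=F^A-F^{A\setminus\{i\}}=\sum_{J:\,i\in J\subseteq A}F_J,$$
$$\widetilde F=F^B-\sum_i\psi_iG_i,\qquad\Gamma F=\mathbb E(\widetilde F\mid S,Z_S).$$

Property (i) holds because $B$ is independent of $Z$ and $\mathbb E(\psi_i\mid A,Z,U)=0$.

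For (ii), the sets $B$ and $A$ contain $S$, and so does $A\setminus\{i\}$ whenever $\psi_i\ne0$. Hence $\widetilde F$ is a linear combination of values $F(z)$ with $z_S=Z_S$.

*Step 2: The variance bound for $k=1$.* By (i), we may assume $\mathbb EF=0$. Write $F_i=F_{\{i\}}$ and
$$\widetilde F=\sum_i(b_iF_i-\psi_iG_i)+Q,\qquad Q=\sum_{J\subseteq B,\ |J|\ge2}F_J.$$
Orthogonality gives $\|Q\|\le(\lambda/m)\|F\|$.

The terms $b_iF_i-\psi_iG_i$ are mutually orthogonal. Indeed, $\mathbb E(b_ib_jF_iF_j)=0$ for $i\ne j$ because $B$ is independent of $Z$. The other cross terms vanish conditionally on $(A,Z,U)$ by property 2 of Lemma 3.

The $i$th term equals $F_i$ on $S$, equals $F_i-G_i$ on $B\setminus S$, and equals $-\psi_iG_i$ outside $B$. The three contributions to its second moment are bounded by
$$\begin{aligned}
\mathbb E(\mathbf 1\{i\in S\}F_i^2)&=\lambda\|F_i\|^2,\\
\mathbb E\{b_i(F_i-G_i)^2\}&=\frac\lambda m\sum_{J\ni i,\ |J|\ge2}\kappa^{|J|-1}\|F_J\|^2,\\
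\mathbb E\{(1-b_i)\psi_i^2G_i^2\}&\le\varepsilon\sum_{J\ni i}\kappa^{|J|}\|F_J\|^2.
\end{aligned}$$
The first line uses fairness, and the third uses property 3 of Lemma 3.

Sum over $i$. For $j\ge2$ we have $j\kappa^{j-1}\le2\kappa=m$. Every $\|F_J\|^2$ therefore has total coefficient at most $\lambda+\varepsilon\kappa$, and
$$\|\widetilde F\|\le\big(\sqrt{\lambda+\varepsilon\kappa}+\lambda/m\big)\|F\|.$$
Put $x=\sqrt\lambda/m^2\le50^{-1/2}$. Then $\varepsilon\kappa\le15\lambda x$ and $\lambda/m\le\sqrt\lambda\,x/2$. The square of the preceding multiplier is at most
$$\lambda\big(\sqrt{1+15x}+x/2\big)^2\le\lambda(1+17x).$$
Conditional expectation does not increase the norm, so (iii) follows. When $k=1$, (iii) implies (iv).

*Step 3: General $k$.* Given $S$, draw $k$ independent assignments $W^1,\dots,W^k$ from the design. This is a fair design whose arms are $k$-tuples, each with probability at least $m^k$. Steps 1 and 2 give a map $\Gamma_k$ for it that satisfies (i)–(iii) with the stated $\gamma$.

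For a function $F$ of one assignment vector, let $F^{(\ell)}(z^1,\dots,z^k)=F(z^\ell)$, and define
$$\Gamma F(S,w)=\frac1k\sum_{\ell=1}^k\mathbb E\big(\Gamma_kF^{(\ell)}\mid S,W^\ell=w\big).$$
Each of the $k$ maps being averaged satisfies (i)–(iii), so their average does too. Furthermore,
$$\mathbb E(\Gamma F\mid S)=\mathbb E\Big(\Gamma_k\Big\{\frac1k\sum_\ell F^{(\ell)}\Big\}\ \Big|\ S\Big).$$
Under simple randomization of the tuples, the function in braces has variance $\operatorname{Var}(F)/k$. Property (iii) for $\Gamma_k$ gives (iv).

*Step 4: The weights.* Let $\mathbf 1_z$ be the indicator of the assignment $z$. For a set $R$, define
$$a_R(z)=\frac{\Pr(S=R,\,W=z_R)\;(\Gamma\mathbf 1_z)(R,z_R)}{\Pr(Z=z)},$$
taken to be zero when the probability in the numerator is zero.

Fix a schedule, so that $T$ is a function of $(S,W)$. By (ii), $\overline T(z)=\mathbb E(T\,\Gamma\mathbf 1_z)/\Pr(Z=z)$. Hence
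$$\mathbb E(\overline TF)=\mathbb E(T\,\Gamma F)\quad\text{for every }F.$$
Property (i) now gives $\mathbb E\overline T=\mathbb ET$. Taking $T=1$ gives $\sum_Ra_R(z)=1$.

Take $F=\overline T-\mathbb E\overline T$. Then $\|F\|^2=\operatorname{Cov}(T,\Gamma F)$, and (iii) gives $\|F\|^2\le\gamma\operatorname{Var}(T)$.

For the other bound, put $V'=\operatorname{Var}\{\mathbb E(T\mid S)\}$. Split the covariance into its parts within and between values of $S$. By (iii), (iv), and Cauchy–Schwarz,
$$\|F\|\le\sqrt\gamma\,\big(\sqrt V+\sqrt{V'/k}\big).$$
Since $V+V'=\operatorname{Var}(T)$, squaring gives the second bound in (4). $\square$

### B.3 Proof of Corollary 2

Put $m=\min(p,q)$, $N'=N-\lceil N^{2/3}\rceil$, and $\lambda=(n+n^{2/3})/N'$. Let $k$ be the largest integer with $m^{8k}\ge\lambda$. Then $k\to\infty$, Theorem 3 applies for all large $n$, and $\gamma\le\lambda(1+17\lambda^{1/4})$.

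Draw $N'$ independent units, whose covariates and potential outcomes we denote by $\mathcal U$. On a set $S$ with $|S|\ge n$, apply the given design to its first $n$ members and independent coins to the rest. On smaller sets, use independent coins throughout. This design is fair.

By Chernoff's bound, $\delta=\Pr(|S|<n)\le\exp(-n^{1/3}/4)$. Let $T'$ equal $T/(1-\delta)$ when $|S|\ge n$, and zero otherwise. Then
$$\mathbb ET'=\theta_P,\qquad\operatorname{Var}(T')=\frac{\operatorname{Var}_P(T)+\delta\theta_P^2}{1-\delta}. \tag{10}$$

Apply Theorem 3 to $T'$ conditionally on $\mathcal U$. The weights can be chosen measurably in the covariates. Indeed, the admissible weights form a nonempty closed convex set that depends semialgebraically on the design probabilities, and we may take its element of least norm. We obtain $\mathbb E(\overline T\mid\mathcal U)=\mathbb E(T'\mid\mathcal U)$ and
$$\mathbb E\operatorname{Var}(\overline T\mid\mathcal U)\le\gamma\Big\{\mathbb E\operatorname{Var}(T'\mid S,\mathcal U)+\frac2{\sqrt k}\operatorname{Var}(T')\Big\}.$$

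Write $f_S=\mathbb E(T'\mid S,\mathcal U)$, which depends only on the units in $S$. Let $f_{S,J}$ be its Hoeffding components with respect to the units. The $J$th component of $\mathbb E(T'\mid\mathcal U)$ is $\mathbb E_S(\mathbf 1\{J\subseteq S\}f_{S,J})$. By Cauchy–Schwarz, its squared norm is at most $\lambda^{|J|}\mathbb E_S\|f_{S,J}\|^2$. Summing over nonempty $J$ gives
$$\operatorname{Var}\{\mathbb E(T'\mid\mathcal U)\}\le\lambda\operatorname{Var}\{\mathbb E(T'\mid S,\mathcal U)\}.$$
Since $\lambda\le\gamma$, the law of total variance yields
$$\mathbb E(\overline T-\theta_P)^2\le\gamma(1+2/\sqrt k)\operatorname{Var}(T') \tag{11}$$
under simple randomization of $N'$ units.

Finally, start from the completely randomized experiment on $N$ units. Draw $L\sim\operatorname{Binomial}(N',p)$ conditionally on the event
$$\mathcal O=\{L\le pN,\ N'-L\le qN\}.$$
Select $L$ treated and $N'-L$ control units at random, and order them randomly. The result has the law of a simply randomized experiment on $N'$ independent units, conditioned on $\mathcal O$.

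Hoeffding's inequality gives $\Pr(\mathcal O)\ge1-2\exp(-2m^2N^{1/3})$. Computing $\overline T$ on the selected units multiplies the bound (11) by at most $1/\Pr(\mathcal O)$. Combine this with (10), $N\gamma/n\to1$, and $n\delta\to0$. All error terms depend only on $n$, $N$, and $p$. $\square$
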